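# How Often Does the Optimal Estimator Hallucinate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a sharp lower bound on the probability that the loss-minimizing estimator of a latent mixture $\delta$-hallucinates. For independent latent states, this probability is at least $\prod_i q_i$, where $q_i$ is the least probability that the $i$-th conditional mean avoids a ball of an explicit radius. The bound holds for all weights and dimensions, needs no moments and no common mean, and is attained. We also find the best possible factor in terms of variance, kurtosis and effective rank, and the exact worst-case exponential rate for identically distributed states. The earlier bound of Liu, Hu, Zhang, Song and Liu (2025) turns out to be false in its stated generality. Our bounds replace it in general. They exceed it for priors of large effective rank, and they exceed it exponentially for identical priors with uniform weights.

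## 1 Introduction

A generative model *hallucinates* when its output fits none of the valid answers to its input. One cause is averaging. If an input has several valid kinds of answer, the estimate with the smallest expected loss blends them, and the blend may resemble none. In this work we determine how often this must happen.

Liu et al. (2025) formalize the effect as $\delta$-hallucination. In their model the target is a mixture of $N$ latent states with weights $p_i$ and independent random means $\mu_i$. The optimal estimate is $A^*=\sum_i p_i\mu_i$. It hallucinates whenever its distance from every $\mu_i$ exceeds a covering radius $r$. Their main quantitative result, Theorem 6.1 of that paper, claims a lower bound that is a product of $N$ Chebyshev and Paley–Zygmund factors. It assumes a common mean and finite fourth moments, and they ask for tighter bounds under weaker conditions.

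The difficulty is dependence. All $N$ events $\{\|A^*-\mu_i\|>r\}$ involve the same point $A^*$, so their probabilities cannot simply be multiplied. Our key observation is that they are threshold events for a single function, the weighted variance of the means, and that the $i$-th threshold does not depend on $\mu_i$. For such events, a polynomial argument from bootstrap percolation gives a product bound with no loss:

$$
\Pr[A^*\text{ $\delta$-hallucinates}]\;\ge\;\prod_{i=1}^N\ \inf_{m}\ \Pr\Big[\|\mu_i-m\|>\frac{r}{1-p_i}\Big].
$$

**Contributions.**

- **A Sharp Bound from Independence Alone.** We prove the inequality above, also for random, state-dependent radii (Theorem 6.1). It holds with equality on explicit instances (Theorem 6.3).
- **The Optimal Moment Bound.** We compute the best per-state factor in terms of variance, kurtosis and effective rank (Theorems 6.2 and 6.3). For large effective rank it strictly exceeds the earlier factor (Corollary 6.2.1).
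- **The Exact Rate for Identical Priors.** For i.i.d. means and uniform weights, we determine the worst-case exponential rate in $N$. Its base is strictly larger than the earlier one (Theorem 6.4).
- **A Counterexample.** The earlier bound can fail by an exponential factor (Theorem 5.1). Hence no valid theorem dominates it on all instances.

**Organization.** Sections 3 and 4 set up the model. Section 5 examines the earlier bound. Section 6 states our lower bounds, and Section 7 evaluates them on examples. The proofs are in the appendix.

## 2 Related Work

Several theories explain why hallucination persists. Xu et al. (2024) argue from computability. Kalai and Vempala (2024) and Kalai et al. (2025) tie it to calibration and rare facts. Das and Srivastava (2026) relate it to the mass a model places on unseen statements, and Guo and Li (2026) to limited memory. On the geometric side, Aithal et al. (2024) study mode interpolation in diffusion models, Soh and Lim (2026) prove isoperimetric bounds for Lipschitz generators, and Iagaru et al. (2026) treat inverse problems. These works bound different quantities. The closest work is Liu et al. (2025), whose model we adopt. We know of no later improvement of their bound.

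Our main tool comes from extremal combinatorics. Balister et al. (2018) show that a set which percolates in $k$-neighbour line percolation on $[n]^N$ has at least $k^N$ points. The counting step of Lemma A.1 is their polynomial argument, with a separate threshold in each direction. See Balogh et al. (2012) for the linear-algebra method in this area. For matrices, the counting step is a folklore competition problem. We add the passage to product measures and the link to residuals from a weighted mean.

Our moment bounds extend the sharp form of the Paley–Zygmund inequality, which follows from Cantelli's inequality. Li et al. (2026) record that form and compute worst-case scalar tails under bounded kurtosis. We need vectors and balls with arbitrary centers. The proof of Theorem 6.4 uses the standard change of measure from large deviations. Its convex objective is of the kind used by Rockafellar and Uryasev (2000) and by Tax and Duin (2004).

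## 3 Preliminaries

**Notations.** We write $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$. The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_{\rm op}$ is the operator norm, and $B(m,r)$ is the closed ball with center $m$ and radius $r$.

**Latent Variable.** Fix an input $X$ with target $A(X)\in\mathbb R^{d_a}$. A latent variable $Z$ has $N\ge2$ states $Z_i$, with fixed probabilities $p_i\in(0,1)$. Given $Z=Z_i$, the target has density or mass function $f_i$, mean $\mu_i$, and finite variance.

**Expected Quadratic Loss.** The loss of an output $a$ is $\ell(a)=\mathbb E\|a-A(X)\|^2$. Expanding the square gives

$$
\ell(a)=\ell(A^*)+\|a-A^*\|^2,\qquad A^*:=\sum_{i=1}^N p_i\mu_i. \tag{3.1}
$$

So $A^*$ is the optimal estimate.

**Remark 3.1.** When targets are probability vectors, their mean also minimizes the expected cross-entropy (Liu et al., 2025, Appendix C). Our lower bounds for $A^*$ therefore cover that loss too.

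## 4 $\delta$-Hallucination

We recall the central definition of Liu et al. (2025).

**Definition 4.1 ($\delta$-Hallucination).** Fix $\delta\in(0,1]$ and let $U_i^\delta=\{a:f_i(a)>\delta\}$. An output *$\delta$-hallucinates* if it lies in no $U_i^\delta$. A *covering radius* of state $i$ is any $r_i\in[0,\infty)$ with $U_i^\delta\subseteq B(\mu_i,r_i)$.

As in their lower bound, the task is drawn from a prior, so the $f_i$ and $\mu_i$ are random. From now on, probabilities and expectations refer to this prior. We write $P_H^\delta$ for the probability that $A^*$ $\delta$-hallucinates, and take this event to be measurable.

**Assumption 4.1 (Independence).** The pairs $(\mu_i,r_i)$, $i\in[N]$, are independent.

For deterministic radii, this only says that the means are independent. All our upper bounds on $P_H^\delta$ use the following instances.

**Definition 4.2 (Ball Model).** In the *ball model* of radius $r\in(0,1/2)$, each $f_i$ is the uniform density on $B(\mu_i,r)$.

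Such a ball has volume below $1$, so $U_i^\delta=B(\mu_i,r)$ for every $\delta\in(0,1]$. Hence $A^*$ hallucinates exactly when $\|A^*-\mu_i\|>r$ for all $i$. We also allow $r\ge1/2$, with the understanding that all lengths are first rescaled. Our bounds are invariant under this rescaling.

## 5 The Earlier Product Bound Can Fail

**Definition 5.1 (Moments of the Prior).** Suppose each $\mu_i$ is nonconstant and has a finite fourth moment. Let $\Sigma_i$ be its covariance matrix, and set

$$
\sigma_i^2=\mathbb E\|\mu_i-\mathbb E\mu_i\|^2,\qquad
K_i=\frac{\sigma_i^4}{\mathbb E\|\mu_i-\mathbb E\mu_i\|^4},\qquad
d^2=\sum_{j=1}^N p_j^2\sigma_j^2 .
$$

For a common deterministic covering radius $r$, set $\vartheta_i(\alpha)=(\alpha d+r)^2/\sigma_i^2$.

Theorem 6.1 of Liu et al. (2025) has the following hypotheses.

> **(H)** The $\mu_i$ are independent, with equal expectations and a common covering radius $r$. For each $i$, some $\alpha>1$ satisfies $\vartheta_i(\alpha)\le1$.

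Its conclusion is

$$
P_H^\delta>\prod_{i=1}^N P_iK_i,\qquad
P_i:=\max_{\alpha>1,\ \vartheta_i(\alpha)\le1}\ (1-\alpha^{-2})\,(1-\vartheta_i(\alpha))^2. \tag{5.1}
$$

Here $d$ is as in their statement. The statement leaves $P_i$ undefined, and we take its value from their proof. That proof multiplies the probabilities of dependent events, and the conclusion itself can fail.

**Theorem 5.1 (Counterexample).** There is a constant $c>0$ such that, for every $N\ge3$, some one-dimensional ball model satisfies (H) and

$$
P_H^\delta\le(1/2)^{N-2},\qquad \prod_{i=1}^N P_iK_i\ge c\,(4/5)^{N-2}.
$$

In particular, (5.1) is false for all large $N$.

*Proof.* The construction is in Appendix B.1. ∎

In the construction, two heavy states allow hallucination only near one point. Each other state lands on that point with probability $1/2$. A general bound must therefore consider balls with arbitrary centers.

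## 6 Sharp Hallucination Probability Lower Bound

**The General Bound.** We start with the quantity that Theorem 5.1 suggests.

**Definition 6.1 (Escape Probability).** The *escape probability* of state $i$ is

$$
q_i=\inf_{m\in\mathbb R^{d_a}}\Pr\big[(1-p_i)\|\mu_i-m\|>r_i\big].
$$

For deterministic $r_i$, the number $1-q_i$ is the Lévy concentration function of $\mu_i$ at radius $r_i/(1-p_i)$.

**Theorem 6.1 (Sharp Hallucination Probability Lower Bound).** Under Assumption 4.1,

$$
P_H^\delta\;\ge\;\Pr\big[\|A^*-\mu_i\|>r_i\text{ for all }i\in[N]\big]\;\ge\;\prod_{i=1}^N q_i .
$$

**Corollary 6.1.1 (Near-Optimal Estimators).** Let $q_i(\epsilon)$ be the escape probability for the radius $r_i+\epsilon$, where $\epsilon\ge0$. With probability at least $\prod_i q_i(\epsilon)$, every output $a$ with $\ell(a)\le\ell(A^*)+\epsilon^2$ $\delta$-hallucinates.

*Proof.* Both statements are proved in Appendix B.2. ∎

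**The Bound in Terms of Moments.** We next estimate the escape probability from the moments of the prior.

**Definition 6.2 (Type and Moment Factor).** Let $\theta\in[0,1)$, $\gamma\ge0$ and $\lambda\in(0,1]$. State $i$ has *type* $(\theta,\gamma,\lambda)$ if $r_i$ is deterministic and

$$
r_i^2\le\theta(1-p_i)^2\sigma_i^2,\qquad K_i^{-1}-1\le\gamma^2,\qquad \|\Sigma_i\|_{\rm op}\le\lambda\sigma_i^2 .
$$

Define $\Psi(\theta,\gamma,\lambda)=x^2/(1+x^2)$, where $x$ is the unique positive solution of

$$
g(x):=\gamma x+x^2\min\{\lambda,\ \gamma x+x^2\}=1-\theta. \tag{6.1}
$$

The function $g$ increases continuously and strictly from $0$ to $\infty$. So $\Psi$ is well defined and continuous in $\theta$. The condition on $\lambda$ says that the effective rank $\sigma_i^2/\|\Sigma_i\|_{\rm op}$ is at least $1/\lambda$. It always holds with $\lambda=1$.

**Theorem 6.2 (Moment Lower Bound).** Under Assumption 4.1, if state $i$ has type $(\theta_i,\gamma_i,\lambda_i)$ for every $i$, then

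$$
P_H^\delta\;\ge\;\prod_{i=1}^N\Psi(\theta_i,\gamma_i,\lambda_i)\;\ge\;\prod_{i=1}^N\frac{(1-\theta_i)^2}{(1-\theta_i)^2+\gamma_i^2+2\lambda_i(1-\theta_i)} .
$$

**Corollary 6.2.1 (Comparison with the Earlier Bound).** Assume (H). Let $\alpha_i$ attain the maximum in (5.1), and put $\vartheta_i=\vartheta_i(\alpha_i)$ and $\lambda_i=\|\Sigma_i\|_{\rm op}/\sigma_i^2$. Then

$$
P_H^\delta\;\ge\;\prod_{i=1}^N\frac{P_iK_i}{(1-\alpha_i^{-2})\,\big(1+2K_i(\lambda_i-\vartheta_i)_+\big)} .
$$

If $\|\Sigma_i\|_{\rm op}\le(d+r)^2$, the $i$-th factor is strictly larger than $P_iK_i$.

*Proof.* Both statements are proved in Appendix B.3. ∎

**Optimality.** Neither $q_i$ nor $\Psi$ can be replaced by a larger factor, even for centered means and a common radius.

**Theorem 6.3 (Optimality of Both Bounds).**

(a) Suppose $\sum_j p_j^2/(1-p_j)^2<1/4$, which holds for uniform weights when $N\ge6$. For any $q_1,\dots,q_N\in(0,1)$, some ball model with independent centered means has these escape probabilities and satisfies $P_H^\delta=\prod_i q_i$.

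(b) Let $\Phi$ be a positive function on $(0,1)\times[0,\infty)\times(0,1]$. Suppose that $P_H^\delta\ge\prod_i\Phi(\theta_i,\gamma_i,\lambda_i)$ for every ball model with independent centered means and states of types $(\theta_i,\gamma_i,\lambda_i)$. Then $\Phi\le\Psi$ at every point.

*Proof.* The extremal instances are in Appendix B.4. ∎

**Identical Priors.** The proof of Theorem 6.3(b) mixes two different priors. When all states share one prior, the correct factor is the sharp Paley–Zygmund constant

$$
C(\theta,\gamma)=\frac{(1-\theta)^2}{(1-\theta)^2+\gamma^2}.
$$

**Theorem 6.4 (Exact Rate for Identical Priors).** Let the $\mu_i$ be i.i.d., with $\sigma_i=\sigma$, $K_i^{-1}-1\le\gamma^2$, and a common deterministic covering radius $r$.

(a) For any weights and any $\alpha>0$ with $\vartheta:=(\alpha d+r)^2/\sigma^2<1$,

$$
P_H^\delta\;\ge\;C(\vartheta,\gamma)^{N-1}\big(C(\vartheta,\gamma)-\alpha^{-2}\big).
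$$

(b) Fix $\theta\in(0,1)$ and $\gamma\ge0$. Let $\Pi_N$ be the infimum of $P_H^\delta$ over all such instances, in all dimensions, with uniform weights and $r^2\le\theta\sigma^2$. There is $c=c(\theta,\gamma)$ such that, for all large $N$,

$$
e^{-c\sqrt N}\,C(\theta,\gamma)^N\;\le\;\Pi_N\;\le\;c\,C(\theta,\gamma)^N .
$$

*Proof.* The argument is in Appendix B.5. ∎

**Remark 6.1.** Take $\theta=r^2/\sigma^2$ and $K_i=K=1/(1+\gamma^2)$. The product in (5.1) is at most $\big((1-\theta)^2K\big)^N$. The true worst-case base is strictly larger:

$$
C(\theta,\gamma)=\frac{(1-\theta)^2K}{1-K\theta(2-\theta)} .
$$

## 7 Examples

**Gaussian Priors.** Let $N=100$, $p_i=1/100$ and $r=0.2$, and let the $\mu_i$ be independent standard Gaussian vectors in $\mathbb R^2$. Among balls of radius $\rho$, the centered one has the largest mass, namely $1-e^{-\rho^2/2}$. Theorem 6.1 gives

$$
P_H^\delta\ge\exp\big(-50\,(0.2/0.99)^2\big)>0.12 .
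$$

Here $K_i=1/2$, so the product in (5.1) is below $2^{-100}$. The union bound $1-\sum_i(1-q_i)$ is negative.

**High-Dimensional Priors.** Let each $\mu_i$ have independent coordinates of equal variance and kurtosis at most $\kappa$. Suppose $r^2\le\theta(1-p_i)^2\sigma_i^2$ with $\theta<1$. We may take $\gamma_i^2=(\kappa-1)/d_a$ and $\lambda_i=1/d_a$. Theorem 6.2 and the inequality $1/(1+t)\ge e^{-t}$ give

$$
P_H^\delta\ge\exp\Big(-\frac{(\kappa+1)N}{(1-\theta)^2d_a}\Big).
$$

This tends to $1$ when $d_a/N\to\infty$. The product in (5.1) stays below $\prod_i(1-r^2/\sigma_i^2)^2$ in every dimension.

## 8 Conclusion

The optimal estimate depends on all latent states at once. Even so, it avoids all of them with probability at least the product of their escape probabilities. This bound is attained, and it yields the optimal moment factor. For identical priors, we also found the exact worst-case exponential rate.

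**Limitations.** For small effective rank, $\Psi$ can be smaller than the factor claimed in (5.1). Theorems 5.1 and 6.3 show that this is unavoidable. The instances in Theorems 6.3 and 6.4(b) may need large dimension, so better bounds may hold in a fixed dimension. Theorem 6.4(b) leaves a gap of $e^{O(\sqrt N)}$. Our results concern point estimates, and do not cover models that sample from the target law.

**Implications and Future Work.** By Corollary 6.1.1, the bound applies to all outputs of nearly minimal loss. More accurate minimization of the same loss therefore cannot remove the effect. Two questions remain.

- **Other Geometries.** Does Theorem 6.1 hold for every norm? Our proof uses the Euclidean variance decomposition.
- **The Second-Order Term.** Is $\Pi_N$ within a constant factor of $C(\theta,\gamma)^N$?

# Appendix

## A A Product Inequality for Threshold Events

For $y=(y_1,\dots,y_N)$, let $y_{-i}$ denote $y$ without its $i$-th coordinate.

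**Lemma A.1.** Let $Y=(Y_1,\dots,Y_N)$ have independent coordinates, with values in arbitrary measurable spaces. Let $V,\tau_1,\dots,\tau_N$ be real measurable functions, and set

$$
E_i=\{y:V(y)>\tau_i(y_{-i})\}.
$$

Suppose that $\Pr[(Y_i,y_{-i})\in E_i]\ge q_i\ge0$ for every $i$ and every $y_{-i}$. Then

$$
\Pr\Big[Y\in\bigcap_{i=1}^N E_i\Big]\ge\prod_{i=1}^N q_i .
$$

*Proof.* We may assume that all $q_i>0$. Fix $0<\epsilon<\min_i q_i$ and an integer $n\ge1$. Put $a_i=\lceil(q_i-\epsilon)n\rceil$, so that $1\le a_i\le n$.

**Step 1: a random grid.** For each $i$, draw copies $Y_{i,1},\dots,Y_{i,n}$ of $Y_i$, with all $Nn$ draws independent. For $k\in[n]^N$, let $Y^k=(Y_{1,k_1},\dots,Y_{N,k_N})$. Define

$$
\Gamma=\Big\{k\in[n]^N: Y^k\in\bigcap_i E_i\Big\}.
$$

Each $Y^k$ has the law of $Y$. Hence $\mathbb E|\Gamma|=n^N\Pr[Y\in\bigcap_iE_i]$.

An *$i$-line* is a set of $n$ grid points that agree outside coordinate $i$. Let $\Omega$ be the event that, for every $i$, every $i$-line contains at least $a_i$ points $k$ with $Y^k\in E_i$.

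Fix an $i$-line, and condition on the draws in the other coordinates. The $n$ events $\{Y^k\in E_i\}$ along the line are then independent, and each has probability at least $q_i$. By Hoeffding's inequality (Hoeffding, 1963), fewer than $(q_i-\epsilon)n$ of them occur with probability at most $e^{-2\epsilon^2n}$. There are $Nn^{N-1}$ lines, so

$$
\Pr[\Omega]\ge1-Nn^{N-1}e^{-2\epsilon^2n}.
$$

**Step 2: on $\Omega$, we have $|\Gamma|\ge\prod_i a_i$.** We follow the polynomial argument of Balister et al. (2018). Suppose that $|\Gamma|<\prod_ia_i$. The real polynomials of degree less than $a_i$ in the $i$-th variable, for each $i$, form a space of dimension $\prod_ia_i$. So some nonzero $F$ in this space vanishes on $\Gamma$. Since all $a_i\le n$, the polynomial $F$ does not vanish on all of $[n]^N$.

Among the grid points with $F(k)\ne0$, choose $k$ to maximize $V(Y^k)$. Then $k\notin\Gamma$, so $V(Y^k)\le\tau_i(Y^k_{-i})$ for some $i$. The threshold $\tau_i$ is constant along the $i$-line through $k$. On $\Omega$, this line contains at least $a_i$ points $k'$ with

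$$
V(Y^{k'})>\tau_i(Y^k_{-i})\ge V(Y^k).
$$

By the choice of $k$, the polynomial $F$ vanishes at all these points. Its restriction to the line has degree less than $a_i$, so the restriction is zero. This contradicts $F(k)\neq0$.

**Step 3: the limit.** Steps 1 and 2 give

$$
\Pr\Big[Y\in\bigcap_iE_i\Big]\ge\Pr[\Omega]\prod_i(q_i-\epsilon).
$$

Let $n\to\infty$, and then let $\epsilon\to0$. ∎

## B Proofs of Main Text

### B.1 Proof of Theorem 5.1

We first give a construction that is also used for Theorem 6.3.

**Lemma B.1 (Two Heavy States).** Let $Y$ be a bounded centered random vector. Let $m\ne0$, $e=m/\|m\|$, $b>0$, $\eta\in(0,1)$ and $N\ge3$. Take independent means as follows.

- The means $\mu_1,\mu_2$ have the centered law on $\{-be,\ 2m+be\}$, whose variance is $b(2\|m\|+b)$. Each has weight $(1-\eta)/2$.
- The means $\mu_3,\dots,\mu_N$ are copies of $Y$. Each has weight $\eta/(N-2)$.

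Let $D$ be the diameter of the union of the supports. In the ball model of radius $r\ge\eta D$,

$$
P_H^\delta\le\Pr\big[\|Y-m\|>r-\eta D\big]^{N-2}.
$$

*Proof.* We always have $\|A^*-(\mu_1+\mu_2)/2\|\le\eta D$. If $\mu_1=\mu_2$, then $A^*\in B(\mu_1,r)$, and there is no hallucination. Otherwise $(\mu_1+\mu_2)/2=m$. Hallucination then forces $\|\mu_i-m\|>r-\eta D$ for all $i\ge3$. These $N-2$ events are independent. ∎

*Proof of Theorem 5.1.* Apply Lemma B.1 on the real line, with $Y$ uniform on $\{-1,1\}$ and

$$
m=1,\qquad b=0.005,\qquad \eta=0.001,\qquad r=0.01 .
$$

Here $D=3.005$ and $0<r-\eta D<2$. Hence $P_H^\delta\le2^{-(N-2)}$.

All means are centered. We have $\sigma_1^2=\sigma_2^2=0.010025$, and $\sigma_i^2=K_i=1$ for $i\ge3$. Also,

$$
d^2\le\sigma_1^2/2+\eta^2<0.071^2 .
$$

For $i\le2$, take $\alpha=1.1$. Then $\vartheta_i(\alpha)<0.0881^2/0.01<0.78$. So $P_iK_i\ge c_0:=(1-1.1^{-2})(0.22)^2K_1$, and $c_0>0$ does not depend on $N$.

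For $i\ge3$, take $\alpha=3$. Then $\vartheta_i(\alpha)<0.223^2<0.05$. So $P_iK_i\ge\frac89(0.95)^2>\frac45$.

Thus (H) holds, and the theorem follows with $c=c_0^2$. ∎

### B.2 Proofs of Theorem 6.1 and Corollary 6.1.1

*Proof of Theorem 6.1.* The first inequality follows from $U_i^\delta\subseteq B(\mu_i,r_i)$. For the second, define the leave-one-out mean

$$
S_i=\frac1{1-p_i}\sum_{j\ne i}p_j\mu_j .
$$

Then $\mu_i-A^*=(1-p_i)(\mu_i-S_i)$ and $A^*-S_i=p_i(\mu_i-S_i)$. Since $\sum_{j\ne i}p_j(\mu_j-S_i)=0$,

$$
\begin{aligned}
\sum_jp_j\|\mu_j-A^*\|^2
&=\sum_{j\ne i}p_j\|\mu_j-S_i\|^2+(1-p_i)\|S_i-A^*\|^2+p_i\|\mu_i-A^*\|^2\\
&=\sum_{j\ne i}p_j\|\mu_j-S_i\|^2+\frac{p_i}{1-p_i}\|\mu_i-A^*\|^2 .
\end{aligned}
$$

Let $Y_i=(\mu_i,r_i)$, and define

$$
V=\sum_jp_j\Big(\|\mu_j-A^*\|^2-\frac{r_j^2}{1-p_j}\Big),\qquad
\tau_i=\sum_{j\ne i}p_j\Big(\|\mu_j-S_i\|^2-\frac{r_j^2}{1-p_j}\Big).
$$

The function $\tau_i$ does not depend on $Y_i$. The identity above gives

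$$
V-\tau_i=\frac{p_i}{1-p_i}\big(\|\mu_i-A^*\|^2-r_i^2\big).
$$

Therefore

$$
\{V>\tau_i\}=\{\|\mu_i-A^*\|>r_i\}=\{(1-p_i)\|\mu_i-S_i\|>r_i\}.
$$

Fixing $Y_{-i}$ fixes $S_i$. By Definition 6.1, the last event then has probability at least $q_i$. Lemma A.1 gives the claim. ∎

*Proof of Corollary 6.1.1.* Apply Theorem 6.1 with the covering radii $r_i+\epsilon$. By (3.1), an output with $\ell(a)\le\ell(A^*)+\epsilon^2$ satisfies $\|a-A^*\|\le\epsilon$. So $\|A^*-\mu_i\|>r_i+\epsilon$ implies $\|a-\mu_i\|>r_i$. ∎

### B.3 Proofs of Theorem 6.2 and Corollary 6.2.1

We first solve the moment problem for a single state.

**Lemma B.2 (Least Mass Outside a Ball).** Let $\theta\in[0,1)$, $\gamma\ge0$ and $\lambda\in(0,1]$. Suppose that

$$
\mathbb EY=0,\qquad \mathbb E\|Y\|^2=1,\qquad \operatorname{Var}(\|Y\|^2)\le\gamma^2,\qquad \|\operatorname{Cov}Y\|_{\rm op}\le\lambda .
$$

Then $\Pr[\|Y-m\|^2>\theta]\ge\Psi(\theta,\gamma,\lambda)$ for every $m$. Equality holds for some finitely supported $Y$ and some $m\ne0$.

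*Proof.* **The inequality.** Let $O=\{\|Y-m\|^2>\theta\}$ and $q=\Pr[O]$. Since $\mathbb E\|Y-m\|^2\ge1>\theta$, we have $q>0$. We may assume $q<1$. Put $y=\sqrt{q/(1-q)}$. Let $\xi=1/y$ on $O$ and $\xi=-y$ on $O^c$. Then $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. Every centered random variable or vector $T$ satisfies

$$
\mathbb E[T\mid O]=\mathbb E[\xi T]/y,\qquad \mathbb E[T\mid O^c]=-y\,\mathbb E[\xi T].
$$

Set $v=\mathbb E[\xi Y]$ and $t=\mathbb E[\xi(\|Y\|^2-1)]$. By Cauchy–Schwarz, $t\le\gamma$. Likewise $\|v\|^2=\mathbb E[\xi\langle v,Y\rangle]\le\sqrt\lambda\,\|v\|$, so $\|v\|^2\le\lambda$.

Given $O$, Jensen's inequality yields $\|v\|^2/y^2\le1+t/y$. Hence $\|v\|^2\le y^2+\gamma y$.

Given $O^c$, the total variance of $Y$ is at most $\mathbb E[\|Y-m\|^2\mid O^c]\le\theta$. This reads

$$
1-ty-y^2\|v\|^2\le\theta .
$$

Combining these bounds,

$$
1-\theta\le\gamma y+y^2\min\{\lambda,\ \gamma y+y^2\}=g(y).
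$$

So $y\ge x$, where $x$ solves (6.1). Thus $q=y^2/(1+y^2)\ge\Psi(\theta,\gamma,\lambda)$.

**Equality.** Now let $\xi=1/x$ with probability $x^2/(1+x^2)$, and $\xi=-x$ otherwise. Let $\beta>0$ satisfy $\beta^2=\min\{\lambda,\gamma x+x^2\}$. Take orthonormal vectors $e_0,\dots,e_n$ with $n\ge1/\lambda$. Let $W$ be uniform on $\{\pm e_1,\dots,\pm e_n\}$ and independent of $\xi$. Define

$$
Y=\beta\xi e_0+s(\xi)W,\qquad s(-x)^2=\theta,\qquad s(1/x)^2=1+\frac\gamma x-\frac{\beta^2}{x^2}\ \ge0 .
$$

Then $\mathbb EY=0$. By (6.1), $\|Y\|^2=1+\gamma\xi$, which has mean $1$ and variance $\gamma^2$. The covariance is diagonal, with entries $\beta^2$ and $(1-\beta^2)/n$. Both are at most $\lambda$.

For $m=-\beta xe_0$, we have $\|Y-m\|^2=\theta$ whenever $\xi=-x$. So $\Pr[\|Y-m\|^2>\theta]\le\Psi(\theta,\gamma,\lambda)$, and the first part gives equality. ∎

*Proof of Theorem 6.2.* Apply Lemma B.2 to $Y=(\mu_i-\mathbb E\mu_i)/\sigma_i$. It gives $q_i\ge\Psi(\theta_i,\gamma_i,\lambda_i)$, so the first inequality follows from Theorem 6.1.

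For the second, drop the index and put $h=1-\theta$. By (6.1), $h\le\gamma x+\lambda x^2$. We claim that

$$
h^2\le(\gamma^2+2\lambda h)\,x^2 .
$$

If $\lambda x^2>h$, this is immediate. Otherwise it follows by squaring $0\le h-\lambda x^2\le\gamma x$. Hence $x^2/(1+x^2)\ge h^2/(h^2+\gamma^2+2\lambda h)$. ∎

*Proof of Corollary 6.2.1.* The function maximized in (5.1) is continuous on $[1,(\sigma_i-r)/d]$. It vanishes at both ends and is positive inside. So $\alpha_i$ exists and $\vartheta_i<1$. Since $d\ge p_i\sigma_i$,

$$
r/\sigma_i\le\sqrt{\vartheta_i}-p_i\le(1-p_i)\sqrt{\vartheta_i}.
$$

Thus state $i$ has type $(\vartheta_i,\gamma_i,\lambda_i)$ with $\gamma_i^2=K_i^{-1}-1$. The $i$-th denominator in Theorem 6.2 equals

$$
K_i^{-1}-\vartheta_i^2+2(\lambda_i-\vartheta_i)(1-\vartheta_i)\;\le\;K_i^{-1}+2(\lambda_i-\vartheta_i)_+ .
$$

The numerator is $(1-\vartheta_i)^2=P_i/(1-\alpha_i^{-2})$. This proves the bound.

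If $\|\Sigma_i\|_{\rm op}\le(d+r)^2$, then $\lambda_i\le\vartheta_i$. The $i$-th factor is then $P_iK_i/(1-\alpha_i^{-2})>P_iK_i$. ∎

### B.4 Proof of Theorem 6.3

*Proof of (a).* Choose $c>2$ with $c^2\sum_jp_j^2/(1-p_j)^2\le1$. Choose $n$ with $q_i/(2n)\le1-q_i$ for all $i$. Fix $r>0$, put $\rho_i=r/(1-p_i)$, and take orthonormal vectors $e_{i,k}$ for $i\in[N]$ and $k\in[n]$.

Independently for each $i$, let $\mu_i=0$ with probability $1-q_i$. Otherwise let $\mu_i$ be uniform on $\{\pm c\rho_ie_{i,k}:k\in[n]\}$. These means are centered.

Distinct atoms of $\mu_i$ are more than $2\rho_i$ apart, so a ball of radius $\rho_i$ contains at most one of them. The largest atom has mass $1-q_i$. Hence the escape probability is exactly $q_i$.

By orthogonality,

$$
\|A^*\|^2=\sum_jp_j^2\|\mu_j\|^2\le c^2r^2\sum_j\frac{p_j^2}{(1-p_j)^2}\le r^2 .
$$

So there is no hallucination if some $\mu_i=0$. This gives $P_H^\delta\le\prod_iq_i$, and Theorem 6.1 gives the reverse inequality. ∎

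*Proof of (b).* Fix $(\theta,\gamma,\lambda)$ and $\theta'\in(0,\theta)$. Let $Y$ and $m$ attain equality in Lemma B.2 for $(\theta',\gamma,\lambda)$. Use them in Lemma B.1 with $b=4$. Choose $r\in(\sqrt{\theta'},\sqrt\theta)$. Then choose $\eta>0$ so small that

$$
\eta D\le r-\sqrt{\theta'},\qquad r\le(1-\eta)\sqrt\theta .
$$

None of these choices depends on $N$.

States $3,\dots,N$ have weight at most $\eta$, so they have type $(\theta,\gamma,\lambda)$. States $1$ and $2$ have variance at least $16$ and weight at most $1/2$, and $r<1$. So they have type $(1/4,\gamma_0,1)$ for some $\gamma_0$ independent of $N$. The hypothesis on $\Phi$ and Lemma B.1 give

$$
\Phi(1/4,\gamma_0,1)^2\,\Phi(\theta,\gamma,\lambda)^{N-2}\le P_H^\delta\le\Psi(\theta',\gamma,\lambda)^{N-2}.
$$

Take $(N-2)$-th roots and let $N\to\infty$. Then let $\theta'\uparrow\theta$. ∎

### B.5 Proof of Theorem 6.4

Conditioning all means to lie outside a ball shifts their average. The next lemma chooses a ball for which the shifted average is exactly the center, at no extra cost in mass.

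**Lemma B.3 (A Balanced Ball).** Let $Y$ be centered, with $\mathbb E\|Y\|^2=1$ and $\operatorname{Var}(\|Y\|^2)\le\gamma^2$. Let $\vartheta\in(0,1)$. There are a point $m$ and a measurable function $w$ with values in $[0,1]$ such that

$$
w(y)=0\ \text{ if }\|y-m\|^2<\vartheta,\qquad \mathbb E[w(Y)(Y-m)]=0,\qquad \mathbb E\,w(Y)\ge C(\vartheta,\gamma).
$$

*Proof.* Let $G(m)=\mathbb E(\|Y-m\|^2-\vartheta)_+$. This function is continuous, and $G(m)\ge1+\|m\|^2-\vartheta$. So it has a minimizer $m$.

Call a $[0,1]$-valued measurable function $w$ *admissible* if $w(y)=1$ when $\|y-m\|^2>\vartheta$ and $w(y)=0$ when $\|y-m\|^2<\vartheta$. The admissible functions form a closed, bounded, convex subset of $L^2$ of the law of $Y$. This set is weakly compact. Hence

$$
\mathcal C=\big\{\mathbb E[w(Y)(Y-m)]:w\text{ admissible}\big\}
$$

is compact and convex. For every vector $u$, minimality and dominated convergence give

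$$
\begin{aligned}
0&\le\lim_{t\downarrow0}\frac{G(m-tu)-G(m)}{2t}\\
&=\mathbb E\big[\langle u,Y-m\rangle\,1_{\|Y-m\|^2>\vartheta}\big]+\mathbb E\big[\langle u,Y-m\rangle_+\,1_{\|Y-m\|^2=\vartheta}\big]
=\max_{z\in\mathcal C}\langle u,z\rangle .
\end{aligned}
$$

So no hyperplane strictly separates $0$ from $\mathcal C$, and $0\in\mathcal C$. Fix an admissible $w$ with $\mathbb E[w(Y)(Y-m)]=0$, and put $q=\mathbb E\,w(Y)$.

Since $\mathbb E[w(Y)Y]=qm$, we have $\mathbb E[w(Y)\|Y-m\|^2]=\mathbb E[w(Y)\|Y\|^2]-q\|m\|^2$. Therefore

$$
\begin{aligned}
1-\vartheta\le G(m)&=\mathbb E\big[w(Y)(\|Y-m\|^2-\vartheta)\big]\\
&\le\mathbb E\big[w(Y)(\|Y\|^2-\vartheta)\big]\le\sqrt q\,\sqrt{\gamma^2+(1-\vartheta)^2}.
\end{aligned}
$$

The last step uses Cauchy–Schwarz and $w^2\le w$. Thus $q\ge C(\vartheta,\gamma)$. ∎

*Proof of Theorem 6.4(a).* Translate and rescale so that the common law $\nu$ is centered and $\sigma=1$. Take $m$ and $w$ from Lemma B.3. Put $q=\int w\,d\nu$ and $dQ=q^{-1}w\,d\nu$. The probability law $Q$ has mean $m$ and total variance at most $1/q$. It is supported on $\{y:\|y-m\|\ge\alpha d+r\}$.

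Under $Q^{\otimes N}$, we have $\mathbb E\|A^*-m\|^2\le\sum_jp_j^2/q=d^2/q$. By Markov's inequality, $\|A^*-m\|<\alpha d$ with probability at least $1-1/(q\alpha^2)$. On that event, $\|A^*-\mu_i\|>r$ for all $i$.

Since $w\le1$, we have $\nu^{\otimes N}\ge q^NQ^{\otimes N}$ as measures. Hence

$$
P_H^\delta\ge q^{N-1}(q-\alpha^{-2}).
$$

If $C(\vartheta,\gamma)\ge\alpha^{-2}$, the claim follows from $q\ge C(\vartheta,\gamma)$. Otherwise the claimed bound is negative. ∎

*Proof of Theorem 6.4(b).* Write $C(t)=C(t,\gamma)$. This function is nonincreasing, and $\log C$ is Lipschitz near $\theta$. All implied constants depend only on $\theta$ and $\gamma$.

**Lower bound.** Use part (a) with $\alpha=2/\sqrt{C(\theta)}$. Since $d=\sigma/\sqrt N$,

$$
\vartheta\le(\sqrt\theta+\alpha/\sqrt N)^2=\theta+O(N^{-1/2}).
$$

For large $N$, it follows that $\vartheta<1$ and $C(\vartheta)\ge C(\theta)e^{-O(N^{-1/2})}\ge2\alpha^{-2}$. Therefore

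$$
P_H^\delta\ge\tfrac12C(\vartheta)^N\ge e^{-O(\sqrt N)}C(\theta)^N .
$$

**Upper bound.** Put $T=1+\gamma^2/(1-\theta)$ and $\theta'=\theta-T/N$. For large $N$, we have $\theta'>0$. Define $R\ge0$ by

$$
R^2=\begin{cases}1+\gamma^2/(1-\theta')&\text{with probability }C(\theta'),\\ \theta'&\text{otherwise.}\end{cases}
$$

Then $R^2\le T$, and $R^2$ has mean $1$ and variance $\gamma^2$. Let $\mu_i=R_iW_i$, where $R_i$ is a copy of $R$ and $W_i$ is uniform on $\{\pm e_1,\dots,\pm e_n\}\subset\mathbb R^n$. All these variables are independent. Use the ball model of radius $\sqrt\theta$.

The $W_i$ are pairwise orthogonal except with probability at most $N^2/n$. If they are orthogonal and $R_i^2=\theta'$ for some $i$, then

$$
\|A^*-\mu_i\|^2=\Big(1-\frac1N\Big)^2\theta'+\frac1{N^2}\sum_{j\ne i}R_j^2\le\theta'+\frac TN=\theta .
$$

In that case there is no hallucination. So $P_H^\delta\le C(\theta')^N+N^2/n$. Letting $n\to\infty$ gives

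$$
\Pi_N\le C(\theta-T/N)^N=O\big(C(\theta)^N\big). \qquad∎
$$
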